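# Two phase transitions in the price of switching for Bayesian bandits with bounded parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent samples from $k$ arms of a one-parameter exponential family, over a horizon $N$ or with discount factor $1-1/N$, and pays $c$ for each change of arm. The means are a priori i.i.d., with a continuous positive density on a compact interval. For all costs that are bounded away from zero and are $o(N)$, we determine to first order how much the cost raises the minimal Bayes risk. Per unit of cost, the increase falls from $2k-1/k$ to $2k-2+1/k$ as $c$ passes through the order $\sqrt{\log N}$, and then to $k-1/k$ as $c$ passes through the order $\log N$. Both crossovers are identified. On the same parameter interval, with a unique best arm, $2k-2+1/k$ is also the least limiting expected number of switches, averaged over labelings of the arms, among rules that attain the Lai–Robbins bound.

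*JEL classification:* C44; D83

*Keywords:* Multi-armed bandits; Switching costs; Bayes risk; Optimal stopping

## 1. Introduction

An agent who pays for every change of action has a reason to experiment more than learning alone requires, since extra observations taken now may save a return trip later. The multi-armed bandit problem puts this trade-off in a simple form. Let $R$ be the Bayes regret of an allocation rule and $\bar S$ its expected number of switches. With a cost $c$ per switch, the minimal risk is

$$V_N(c)=\inf\,(R+c\bar S), \tag{1}$$

where $N$ is the horizon, or $(1-\beta)^{-1}$ under discounting. For $c=0$, the index rule of Gittins (1979) solves the discounted problem. For $c>0$, Banks and Sundaram (1994) showed that no index rule is optimal in general. Asawa and Teneketzis (1996) characterized optimal rules in part, and Guha and Munagala (2013) gave constant-factor approximations under a switching budget.

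The asymptotic theory starts from the logarithmic regret bound of Lai and Robbins (1985). Agrawal et al. (1988) attained it with $o(\log N)$ switches; see also Chan et al. (2006). Theorems 1 and 2 of Brezzi and Lai (2002) state that their block experimentation rule attains it with an expected number of switches tending to $2k-1/k$ when the best arm is unique. From a companion estimate for small gaps they infer first-order Bayes optimality. Jin et al. (2021) attain the Gaussian bound with a constant number of batches. Perchet et al. (2016) and Simchi-Levi and Xu (2023) study regret rates under hard limits on batches or switches.

These results do not say how many switches are worth paying for. Since $V_N(0)$ has order $(\log N)^2$ (Lai, 1987), first-order optimality cannot detect a switching bill of order $\log N$. We therefore study the difference $V_N(c)-V_N(0)$, and especially its behavior as $c$ grows with $N$.

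Section 2 gives the assumptions, chiefly a bounded parameter interval and an i.i.d. prior, and defines two limiting problems. Section 3 constructs the rules. Section 4 shows that the limiting problems determine $V_N(c)-V_N(0)$ to first order for all $c=o(N)$ bounded away from zero. It also lowers the constant of Brezzi and Lai to its best possible value. Thresholds of a related kind, for the number of stages of a sequential test, were found by Bartroff (2006, 2007), following Lorden (1983). Section 5 concludes, and the proofs are in the Appendix.

## 2. The model and two limiting problems

### 2.1. The model

Fix $k\ge2$. The rewards $Y_{j,1},Y_{j,2},\dots$ of arm $j$ are i.i.d. from a nondegenerate exponential family $e^{\theta y-g(\theta)}$, which we index by its mean. The means $\mu_j$ lie in a bounded interval $J=(\underline\mu,\bar\mu)$, whose closure $\bar J$ lies inside the open range of means of the family. Under the prior they are i.i.d., with a density $p$ that is continuous and positive on $\bar J$.

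Let $v(m)$ be the variance at mean $m$. Let $I(x,m)$ be the Kullback–Leibler number, extended to all real $x$ as the Cramér transform. Put

$$\mu^*=\max_j\mu_j,\qquad \Delta_j=\mu^*-\mu_j,\qquad I_j=I(\mu_j,\mu^*),\qquad L=\log N.$$

Arm $j$ is *inferior* if $\Delta_j>0$. The mean of its first $n$ rewards is $\bar Y_{j,n}$.

Rules may be randomized and may depend on $N$. They are defined for all times and are cut off at a horizon $H$. In the finite-horizon problem $H=N$. In the discounted problem $H$ is an unobserved independent variable with $P(H\ge t)=\beta^{t-1}$, so that $EH=N$.

Let $T_j(t)$ count the pulls of arm $j$ up to time $t$, and let $S$ count the switches up to time $H$. Define

$$r_N(\mu)=E_\mu\sum_j\Delta_jT_j(H),\qquad s_N(\mu)=E_\mu S.$$

Their prior averages are $R$ and $\bar S$. A rule is *efficient* if $\limsup r_N(\mu)/L\le\sum_{\Delta_j>0}\Delta_j/I_j$ at every $\mu\in J^k$. Such rules exist (Lai, 1987; Chang and Lai, 1987).

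In the next two subsections $u_1,\dots,u_k$ are i.i.d. with density $p$. They represent the means in the order in which the arms are first tried. The largest is $u^*=u_i$, and $\Delta_j,I_j$ refer to $u$. The verbal explanations there are motivation only.

### 2.2. Costs of order $\sqrt{\log N}$

An inferior arm needs about $L/I_j$ observations. While some arm is untried, arm $i$ can safely be given only about $L/I(u^*,\bar\mu)$. Its mean is then known up to a normal error of standard deviation $\nu/\sqrt L$, where

$$\nu=\{v(u^*)I(u^*,\bar\mu)\}^{1/2}.$$

The agent may try to finish arm $j$ before returning to arm $i$, allowing a margin of $z_j$ standard deviations. The value $z_j=-\infty$ means that no attempt is made.

Put $d_j=\Delta_j/\{v(u^*)I_j^2\}$, and let $Z$ be standard normal with distribution function $\Phi$. For $i\ne k$, $\xi>0$ and $z=(z_j)_{j\neq i}\in[-\infty,\infty)^{k-1}$, define

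$$
\begin{aligned}
f_\xi(u,z)={}&\xi\Big\{k+\#\{j\ne i,k:z_j>-\infty\}+\sum_{j\ne i}\Phi(-z_j)+\Phi\big(-\min_jz_j\big)\Big\}\\
&+\nu\sum_{j\ne i}\Delta_jd_j\,E(Z+z_j)^+ .
\end{aligned}\tag{2}
$$

For $i=k$ put $f_\xi=(2k-1)\xi$. The first crossover function is

$$\kappa_1(\xi)=\xi^{-1}E\inf_zf_\xi(u,z).$$

*Example 1.* Take two normal arms with unit variance, and put $w=2\sqrt2(\bar\mu-u_1)/(u_1-u_2)^2$. Then

$$\kappa_1(\xi)=\tfrac32+E\Big[\min_z\{2+2\Phi(-z)+\xi^{-1}wE(Z+z)^+\};\,u_1>u_2\Big].$$

The minimizer solves $\Phi'(z)/\Phi(z)=w/(2\xi)$. An equation of this type also governs stage sizes in Bartroff (2006).

### 2.3. Costs of order $\log N$

At this scale a mean is effectively known as soon as its arm is tried, and it can pay to oversample an arm before seeing the others.

A *plan* consists of random levels $0\le x_j\le y_j\le\infty$ for $j<k$. Arm $j$ has $x_jL$ observations when arm $j+1$ is first tried, and $y_jL$ when arm $k$ is first tried. We require that:

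- $(u_l,x_l)_{l\le j}$ is independent of $(u_l)_{l>j}$, for each $j<k$;
- $(u_l,x_l,y_l)_{l<k}$ is independent of $u_k$.

With $D=\#\{j\ne i,k:y_j<1/I_j\}$, the cost of the plan is

$$
\tilde f_\xi=\xi\big\{k-1+\#\{j:y_j>x_j\}+D+\mathbf 1_{\{D>0\text{ or }i\ne k\}}\big\}+\sum_{j\ne i,k}\Delta_j(y_j-1/I_j)^+ .\tag{3}
$$

We call the last sum the *overshoot*. The second crossover function is

$$\kappa_2(\xi)=\xi^{-1}\inf_{\text{plans}}E\tilde f_\xi .$$

## 3. Allocation rules with few switches

### 3.1. Following a rule from stored observations

Suppose $b_j$ observations have already been drawn from each arm $j$. To *follow* a rule $\psi$ is to start it from the beginning, answer its requests from the stored observations, and pull an arm only when its store is exhausted.

To follow $\psi$ *in blocks*, put $\eta=L^{-3}$. When a request for the $n$th observation of an arm cannot be met, pull that arm until its count is $\lfloor(1+\eta)n\rfloor$. The storage device is that of Joulani et al. (2013), and geometric blocks appear in Auer et al. (2002).

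The clock of $\psi$ never runs ahead of the real clock. Hence

$$T_j(H)\le b_j\vee(1+\eta)T_j^\psi(H), \tag{4}$$

with $\eta=0$ if blocks are not used. Without blocks there are at most $1+S^\psi$ further switches. With blocks there are at most $k\{1+\log H/\log(1+\eta)\}$, which has mean $O(L^4)$.

### 3.2. Screening and verification

Fix a compact interval $J'$ of means with $\bar J$ in its interior. Put $\varepsilon=1/(4\max_{J'\times J'}I)$ and

$$\lambda=L^{1/4},\quad e_n=\sqrt{\lambda/n},\quad n_r=\lceil\varepsilon L\rceil\lceil\sqrt L\rceil^{r-1},\quad M=\lceil L^{32}\rceil,\quad \Gamma_{j,n}(m)=nI(\bar Y_{j,n},m).$$

Given a base rule $\phi$, the rule $A=A(\phi)$ has three steps. Their order is that of the double explore-then-commit rule of Jin et al. (2021). The stopping times in Step 3 are chosen to permit an additive comparison with $\phi$.

*Step 1.* Order the arms at random. In round $r=1,\dots,21$, bring each surviving arm to $n_r$ observations. Drop those whose sample mean is more than $6e_{n_r}$ below the largest among the survivors. Stop as soon as a single arm $i$, the leader, remains. If that never happens, follow $\phi$ in blocks.

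*Step 2.* Bring the leader to $M$ observations, and put $\hat m=\bar Y_{i,M}$. If $\hat m\notin[\underline\mu,\bar\mu-L^{-5}]$, follow $\phi$ in blocks.

Let $G$ be the event that neither step calls on $\phi$. Let $b_j^0$ be the count of arm $j$ when these steps end.

*Step 3.* For $j\ne i$ define

$$
\begin{aligned}
\alpha_j&=\inf\{n\ge b_j^0:\bar Y_{j,n}\notin[\underline\mu-e_n,\ \hat m-e_{n_{21}}]\},\\
\tau_j^\pm&=\alpha_j\wedge\inf\{n\ge b_j^0:\Gamma_{j,n}(\hat m)\ge L\pm L^{1/3}\},\\
\Lambda_j(\tau,m)&=(m-\mu_j)^+\tau+N(\mu_j-m)^+\mathbf 1_{\{\tau<\alpha_j\}}.
\end{aligned}
$$

Among stopping times for arm $j$ that lie between $\tau_j^-$ and $\tau_j^+$, let $\tau_j$ minimize the expectation of $\Lambda_j(\tau,\hat m)$ given the data of Steps 1–2. It is found by backward induction. Denote the minimum by $\rho_j$.

Bring each $j\ne i$ in turn to $\tau_j$ observations. If $\tau_j=\alpha_j$ for some $j$, declare an *alarm* and start the reserve rule. Otherwise play arm $i$ forever.

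The reserve rule is successive elimination (Even-Dar et al., 2006). For successive $r$ with $2^r\ge K_0L$, it takes $2^r$ fresh observations from each surviving arm. It drops those whose mean in that round trails the best by more than $2(K_0L/2^r)^{1/2}$. Here $K_0$ is a large constant.

### 3.3. Sampling in advance

The remaining rules try the arms in random order, draw some observations in advance, and then follow $A$. Number the arms in that order. Let $\hat u_j$ be the projection of $\bar Y_{j,n_1}$ on $\bar J$, and let $\hat\imath$ maximize $\hat u_j$.

To *complete with cap $K$* is to bring each $j\ne\hat\imath$, arm $k$ first, up to

$$\big\lceil L\min\{K,(1+L^{-1/4})/I(\hat u_j,\hat u_{\hat\imath})\}\big\rceil$$

observations, skipping arms that already have that many.

*Rule $B$* takes $n_1$ observations from each arm, completes with cap $L$, and follows $A$.

*Rule $B_1$* uses a function $z(u)$ and a constant $K$. For $m\in J$ define

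$$q_j(m)=\inf\{n\ge n_1:\bar Y_{j,n}<m,\ \Gamma_{j,n}(m)\ge L\},$$

and put $q_j(m)=n_1$ for other $m$. On its first visit, arm $j$ receives $\lfloor L\min\{K,(1-L^{-1/4})/I(\hat u_j,\bar\mu)\}\rfloor$ observations. Let $\hat x$ be the mean of those from arm $\hat\imath$. If $\hat\imath\ne k$, each $j\neq\hat\imath$ with $z_j(\hat u)>-\infty$ is then brought, arm $k$ first, to

$$q_j\big(\hat x-z_j(\hat u)\nu(\hat u)/\sqrt L\big)\wedge\lceil KL\rceil$$

observations. The rule then follows $A$.

*Rule $B_2$* uses a nonrandomized plan with levels in $[\varepsilon,K]$, evaluated at $\hat u$. It gives each arm $j<k$ in turn $\lceil x_jL\rceil$ observations, and then raises those with $y_j>x_j$ to $\lceil y_jL\rceil$. It takes $n_1$ observations from arm $k$, completes with cap $K$, and follows $A$.

## 4. The price of switching

Both theorems assume the model of Section 2.1, and hold in the finite-horizon and the discounted problem.

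**Theorem 1.** *If $\liminf c_N>0$ and $c_N=o(N)$, then as $N\to\infty$,*

$$
\frac{V_N(c_N)-V_N(0)}{c_N}=\kappa_1\Big(\frac{c_N}{\sqrt{\log N}}\Big)+\kappa_2\Big(\frac{c_N}{\log N}\Big)-\Big(2k-2+\frac1k\Big)+o(1).\tag{5}
$$

*The functions $\kappa_1,\kappa_2$ are continuous and nonincreasing, with*

$$\kappa_1(0+)=2k-\tfrac1k,\qquad\kappa_1(\infty)=\kappa_2(0+)=2k-2+\tfrac1k,\qquad\kappa_2(\infty)=k-\tfrac1k.$$

*Thus (5) has three plateaus:*

| Cost | Limit of (5) |
|---|---|
| $c_N\ll\sqrt{\log N}$ | $2k-1/k$ |
| $\sqrt{\log N}\ll c_N\ll\log N$ | $2k-2+1/k$ |
| $\log N\ll c_N\ll N$ | $k-1/k$ |

*On each plateau, $\bar S$ tends to the tabulated limit for every rule whose risk is $V_N(c_N)+o(c_N)$.*

Consider a rule with $s_N(\mu)\to2k-1/k$ almost everywhere, such as block experimentation. By Fatou's lemma and Theorem 1, its risk exceeds the optimum by at least $(2-2/k-o(1))c_N$ when $\sqrt{\log N}\ll c_N\ll N$. Its switch count can also be lowered without losing efficiency.

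**Theorem 2.** *(i) If $\phi$ is efficient, so is the rule $B$ built on $A(\phi)$. At every $\mu\in J^k$ with a unique best arm, this rule has $s_N(\mu)\to2k-2+1/k$.*

*(ii) For every efficient rule and every such $\mu$, the average of $s_N$ over the $k!$ permutations of $\mu$ has lower limit at least $2k-2+1/k$.*

## 5. Conclusion

The two transitions have different causes. Near $\sqrt{\log N}$ it becomes worthwhile to oversample an inferior arm as insurance against error in the estimated best mean. Near $\log N$ it becomes worthwhile to do so before the best arm has been found.

The rules in the proof of Theorem 1 use a base rule that is nearly optimal for $c=0$. Under discounting this can be the Gittins rule, and in either problem it is consulted with probability $O(L^{-5})$. The powers of $L$ were chosen to simplify the proofs, and we make no claim for small $N$.

Brezzi and Lai allow unbounded parameter intervals, which we do not cover. The endpoint $\bar\mu$ enters (2), so the restriction matters. We also do not revisit their pointwise estimates for shrinking gaps.

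## Appendix

Throughout, $N$ is large, and $a$ and $C$ are positive constants. *Negligible* means $O(L^{-q})$ for every $q$, and *w.h.p.* means with probability tending to 1. All rules are run on the same reward sequences. Events such as $G$ refer to the run before it is cut off, and so are independent of $H$. We write $H'=\lceil H/2\rceil$, $T_j=T_j(H)$ and $T_j'=T_j(H')$.

### A.1. Preliminary estimates

On $J'\times J'$, $I(x,m)$ lies between constant multiples of $(x-m)^2$, and $\partial_mI(x,m)=(m-x)/v(m)$. Chernoff's bound gives, uniformly in $\mu$,

$$P_\mu\{n|\bar Y_{j,n}-\mu_j|>\sqrt{z(n\vee z)}\}\le2e^{-az}.\tag{A.1}$$

Let $\Omega$ be the event that, for all $j$ and $0\le n<n'\le M$,

$$\Big|\sum_{t=n+1}^{n'}(Y_{j,t}-\mu_j)\Big|\le\sqrt{\lambda\{(n'-n)\vee\lambda\}}.$$

Then $\sup_\mu P_\mu(\Omega^c)$ is negligible. On $\Omega$ we have $|\bar Y_{j,n}-\mu_j|\le e_n$ for $n_1\le n\le M$.

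Let $\mathcal A$ be generated by everything except $H$. If the $(n+1)$st pull of arm $j$ occurs at time $t$, then $T_j\le n+(H-t+1)^+$. Also $E(H-t+1)^+\le NP(H\ge t)$. Hence, for $\mathcal A$-measurable $n$,

$$E[H-T_j\mid\mathcal A]\ge NP(T_j\le n\mid\mathcal A)-n.\tag{A.2}$$

Since $H'$ is again constant or geometric, (A.2) holds for $H',T_j'$ with $N/2$ in place of $N$.

By (A.1), for large $K_0$ each round mean of the reserve rule errs by more than $(K_0L/2^r)^{1/2}$ with probability at most $2N^{-3}$. Without such errors, an inferior arm $j$ is pulled at most $CL/\Delta_j^2$ times. At most $1+\log_2H$ rounds are begun. The reserve rule therefore has $O(L)$ expected switches and

$$r_N(\mu)\le C\sum_{\Delta_j>0}\min(L/\Delta_j,N\Delta_j)+o(1).$$

Its Bayes regret is $O(L^2)$, and so $V_N(0)=O(L^2)$.

On $\Omega$, Step 1 never drops a best arm. Survivors of round $r$ have $\Delta_j\le8e_{n_r}$, and arms dropped in that round have $\Delta_j>4e_{n_r}$. It follows that, on $\Omega$, the leader is best and there is no alarm. Moreover, every inferior $j$ satisfies

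$$\Gamma_{j,n}(\mu^*)\le L/2\qquad(n_1\le n\le b_j^0).\tag{A.3}$$

For $b_j^0=n_1$ this follows from the choice of $\varepsilon$. For $b_j^0=n_{r+1}$, the left side is at most $C\lambda n_{r+1}/n_r=O(L^{3/4})$.

Since $n_{21}\asymp L^{11}$, the event $\Omega\setminus G$ requires two means within $L^{-5}$ of each other, or $\mu^*>\bar\mu-2L^{-5}$. Thus $P(G^c)=O(L^{-5})$. For $b_j^0\le n<\alpha_j$ we have $\Gamma_{j,n}(\hat m)\ge an\lambda/n_{21}$, so that $\tau_j^+\le L^{12}$.

The number of switches $S^A$ is bounded on $G$ if there is no alarm. On the complementary event, which has probability $O(L^{-5})$, its conditional mean is $O(L^4)$. Hence $S^A$ is uniformly integrable under the prior.

Let $h_n(x,m)$ be the posterior mean of $(\mu_j-m)^+$ after $n$ observations with mean $x$. Parts (a) and (b) below are variants of the tail bounds of Kaufmann (2018).

**Lemma 1.** *Let $x\in J'$, $n_1\le n\le M$ and $m,m'\in\bar J$.*

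*(a) If $m\le\bar\mu-L^{-40}$, then $h_n(x,m)\ge aL^{-80}\exp\{-nI(x,m)\mathbf 1_{\{x<m\}}\}$.*

*(b) If $\underline\mu-e_n\le x\le m$, then $h_n(x,m)\le Cn\exp\{C\lambda-nI(x,m)\}$.*

*(c) If $n\le L^{12}$, $m\le\bar\mu-L^{-6}$ and $|m-m'|\le L^{-15}$, then $h_n(x,m')\le(1+CL^{-3})h_n(x,m)$.*

*Proof.* The posterior density is proportional to $p(u)e^{-nI(x,u)}$, and the exponent is $Cn$-Lipschitz in $u$.

For (a), integrate over an interval of length $L^{-40}/2$ in $[m+L^{-40}/2,\bar\mu]$ that lies within $L^{-40}$ of the likelihood maximizer on $[m,\bar\mu]$. The normalizing integral is at most the maximum of $e^{-nI(x,u)}$ on $\bar J$.

For (b), the numerator is at most $Ce^{-nI(x,m)}$. The normalizing integral is at least $an^{-1}e^{-C\lambda}$, as one sees by integrating near $x\vee\underline\mu$.

For (c), put $\delta=L^{-12}$. The posterior mass of $[m-\delta,m+\delta]$ is at most $C$ times that of $[m+\delta,m+2\delta]$. The mass above $m+\delta$ is at most $h_n(x,m)/\delta$. So the mass above $m-\delta$, which bounds $|\partial_mh_n|$ between $m$ and $m'$, is at most $CL^{12}h_n(x,m)$. ∎

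**Lemma 2.** *Let $\mu$ range over a compact subset of $J^k$ on which the best arm is unique, and fix $K$. On $\Omega$, Step 1 ends after one round and $G$ occurs. Uniformly in $|m-\mu^*|\le K\sqrt{\lambda/L}$, each inferior $j$ satisfies*

$$
\begin{gathered}
q_j(\mu^*)=L/I_j+O(L^{5/8}),\qquad \tau_j^\pm=q_j(\mu^*)+O(L^{7/16}),\\
q_j(m)=q_j(\mu^*)-Ld_j(m-\mu^*)+O(L^{7/16}).
\end{gathered}
$$

*Proof.* The first assertion follows from the screening bounds above.

On $\Omega$ we have $\Gamma_{j,n}(m)=n\{I_j+O(L^{-3/8})\}$ for $n_1\le n\le M$. So the first passage over any level $L+O(L^{1/3})$ occurs at $n^\circ+O(L^{5/8})$, where $n^\circ=\lfloor L/I_j\rfloor$. In that range,

$$\Gamma_{j,n}(m)=\Gamma_{j,n}(\mu^*)+LI_jd_j(m-\mu^*)+O(\lambda).$$

With $\theta_j,\theta^*$ the natural parameters,

$$\Gamma_{j,n}(\mu^*)=nI_j+(\theta_j-\theta^*)n(\bar Y_{j,n}-\mu_j)+nI(\bar Y_{j,n},\mu_j).$$

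The last term is $O(\lambda)$. The increment bound defining $\Omega$ now gives

$$\Gamma_{j,n}(\mu^*)=\Gamma_{j,n^\circ}(\mu^*)+(n-n^\circ)I_j+O(L^{7/16}).$$

Solving for the passage times, and using $|\hat m-\mu^*|\le L^{-15}$, proves the lemma. ∎

In particular, on $\Omega\cap\{H>(k+1)M\}$, rule $A$ makes $2k-1$ switches if the best arm is tried last, and $2k$ otherwise. By uniform integrability,

$$\bar S(A)\to2k-1/k.\tag{A.4}$$

### A.2. Comparison with an arbitrary rule

In this subsection $T_j,T_j'$ refer to a rule $\phi$ with $R(\phi)=O(L^2)$.

**Lemma 3.** *Outside an event of probability $O(L^{-40})$, every inferior $j$ has $T_j'\ge b_j^0$, and also $T_j'\ge\tau_j^-$ if $G$ occurs.*

*Proof.* Put $m_j=\max_{l\ne j}\mu_l$ and $U=T_j'\vee n_1$. Given $H$, the randomization and the other arms, $U$ is a stopping time for arm $j$. By (A.2),

$$R(\phi)\ge E[(H'-T_j')(\mu_j-m_j)^+]\ge\tfrac N2E[h_U(\bar Y_{j,U},m_j);U\le M]-CM.$$

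So the event $\{U\le M,\ Nh_U(\bar Y_{j,U},m_j)>e^\lambda\}$ has negligible probability. Discard it, together with $\Omega^c$ and $\{\mu^*>\bar\mu-L^{-40}\}$.

For inferior $j$, Lemma 1(a) then shows that either $U>M$ or $\Gamma_{j,U}(\mu^*)\ge L-2\lambda$. In both cases $T_j'=U>b_j^0$, by (A.3). On $G$, if $U\le L^{12}$, replacing $\mu^*$ by $\hat m$ changes $\Gamma_{j,U}$ by $O(L^{-3})$. Hence $U\ge\tau_j^-$. ∎

**Lemma 4.** *With $X=E[\sum_{j\neq i}\Delta_j(T_j-\tau_j^+)^+;G\cap\Omega]$, we have*

$$R(A(\phi))\le R(\phi)-X+O(1/L).$$

*Proof.* Write $\mathcal R^\phi$ and $\mathcal R^A$ for the realized values of $\sum_j\Delta_jT_j$ under the two rules. By (4), Lemma 3 and $b_j^0\le M$,

$$E[\mathcal R^A;G^c]\le(1+\eta)E[\mathcal R^\phi;G^c]+O(L^{-8}).\tag{A.5}$$

We now work on $G$, where sums run over $j\ne i$. Let $Q=\{|\hat m-\mu_i|\le L^{-15}\}$. By (A.1), $P_\mu(G\setminus Q)\le2ke^{-aL^2}$.

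Let $\mathcal H_j$ be generated by $H$, the randomizations, the means and reward sequences of the other arms, and the first $b_j^0$ rewards of arm $j$. The prior is a product. Therefore conditioning on $\mathcal H_j$ leaves the stopping problem of Step 3, and its value $\rho_j$, unchanged.

Let $\tau\in[\tau_j^-,\tau_j^+]$ be any stopping time that may also use $\mathcal H_j$. On $Q$, Lemma 1(c) gives

$$E[\Lambda_j(\tau,m')\mid\mathcal H_j]\le(1+CL^{-3})E[\Lambda_j(\tau,m)\mid\mathcal H_j]+L^{-3}\tag{A.6}$$

for $\{m,m'\}=\{\hat m,\mu_i\}$, in either order. By Lemma 1(b), on $\{\tau_j^+<\alpha_j\}$,

$$Nh_{\tau_j^+}(\bar Y_{j,\tau_j^+},\hat m)\le CL^{12}e^{C\lambda-L^{1/3}},\tag{A.7}$$

which is negligible. In particular $\rho_j\le CL^{12}$.

*Upper bound for $A$.* Without an alarm,

$$\mathcal R^A\le\sum_j\{(\mu_i-\mu_j)^+\tau_j+H(\mu_j-\mu_i)^+\}.$$

An alarm has negligible probability uniformly in $\mu$. The regret before it is at most $CM$, and the reserve rule uses fresh observations and has Bayes regret $O(L^2)$. So alarms contribute a negligible amount, as does $G\setminus Q$. Averaging over $H$ and using (A.6),

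$$E[\mathcal R^A;G]\le(1+CL^{-3})E\Big[\sum_j\rho_j;G\Big]+O(L^{-3}).\tag{A.8}$$

*Lower bound for $\phi$.* Let $F_j=Q\cap\{\mu_l<\mu_i\text{ for all }l\ne i,j\}$. This event is $\mathcal H_j$-measurable and contains $G\cap\Omega$. Considering separately whether none, one, or several arms beat arm $i$, we see that

$$\mathcal R^\phi\ge\sum_j\mathbf 1_{F_j}\{(\mu_i-\mu_j)^+T_j+(\mu_j-\mu_i)^+(H-T_j)\}.$$

By (A.2), in expectation we may replace $H-T_j$ by $N\mathbf 1_{\{T_j\le\tau_j^+\}}-\tau_j^+$. The term $\tau_j^+(\mu_j-\mu_i)^+$ vanishes on $\Omega$, so its expectation is negligible.

The stopping time $\tau_j'=(T_j\vee\tau_j^-)\wedge\tau_j^+$ satisfies

$$
\begin{aligned}
\Lambda_j(\tau_j',\mu_i)\le{}&(\mu_i-\mu_j)^+\{T_j-(T_j-\tau_j^+)^++(\tau_j^--T_j)^+\}\\
&+N(\mu_j-\mu_i)^+\{\mathbf 1_{\{T_j\le\tau_j^+\}}+\mathbf 1_{\{\tau_j^+<\alpha_j\}}\}.
\end{aligned}
$$

By Lemma 3, the term with $(\tau_j^--T_j)^+$ has expectation $O(L^{-28})$. On $Q$, the term with the last indicator has negligible expectation, by (A.7) and Lemma 1(c). Consequently,

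$$E\Big[\sum_j\mathbf 1_{F_j}\Lambda_j(\tau_j',\mu_i);G\Big]\le E[\mathcal R^\phi;G]-X+O(L^{-28}).$$

Now $\rho_j\le E[\Lambda_j(\tau_j',\hat m)\mid\mathcal H_j]$, and $E[\rho_j;G\setminus F_j]$ is negligible. Applying (A.6) again,

$$E\Big[\sum_j\rho_j;G\Big]\le(1+CL^{-3})\{E[\mathcal R^\phi;G]-X\}+O(L^{-3}).$$

Combine this with (A.5), (A.8) and $R(\phi)=O(L^2)$. ∎

### A.3. Proof of Theorem 1

Put $P_N(c)=\{V_N(c)-V_N(0)\}/c$. This is the infimum over rules of $\{R-V_N(0)\}/c+\bar S$, so it is nonincreasing in $c$.

For the upper bounds, build $A$ on a rule with Bayes regret at most $V_N(0)+1/L$. Lemma 4 and (A.4) give

$$P_N(c)\le2k-1/k+o(1)\quad\text{if }\liminf c>0.\tag{A.9}$$

Suppose a rule draws $b_j$ observations in advance, with boundedly many switches, and then follows $A$. Its $S$ is uniformly integrable, and by (4),

$$R+c\bar S-V_N(0)\le E\Big[cS+\sum_j\Delta_j(b_j-T_j^A)^+\Big]+O(1/L).\tag{A.10}$$

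For the lower bounds with $c=O(L)$, let $\phi$ have risk $V_N(c)+o(c)$. Then $R(\phi)=O(L^2)$. Since $R(A(\phi))\ge V_N(0)$, Lemma 4 yields

$$cP_N(c)+o(c)\ge E\Big[cS+\mathbf 1_{G\cap\Omega}\sum_{j\ne i}\Delta_j(T_j-\tau_j^+)^+\Big].\tag{A.11}$$

By (A.9) and Lemma 2, the inferior arms are pulled $O_p(L)$ times. Together with Lemma 3 this shows that, w.h.p.,

$$\text{all arms are tried by }H',\quad T_j'\ge\tau_j^-\text{ for inferior }j,\quad\text{the best arm is pulled in }(H',H].\tag{A.12}$$

Let $\ell$ be the last arm to be tried, and let $\sigma$ be the time of its first pull. Let $u$ list the means in the order of first trial, with any untried arms appended by label. The mean of a newly tried arm is independent of the past. So the $u_j$ are i.i.d., and the counts described in Section 2.3, divided by $L$, form a plan $(x^N,y^N)$.

We use two facts about plans. First, they are closed under weak limits. Second,

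$$\text{if the overshoot is a.s. zero, then }y_j\le1/I(u_j,\bar\mu)\text{ a.s. for all }j<k.\tag{A.13}$$

Indeed, $u_k$ is independent of $(u_j,y_j)_{j<k}$ and falls arbitrarily near $\bar\mu$ with positive probability.

**Step 1: $c=\xi L$, lower bound.** Up to time $\sigma$ there are at least $k-1+\#\{j:y_j^N>x_j^N\}$ switches. By (A.12), w.h.p. there is a later switch into each inferior arm $j\ne\ell$ with $T_j(\sigma)<\tau_j^-$. There is a further switch into the best arm if such a $j$ exists or if $\ell$ is inferior.

By Lemma 2, $\tau_j^\pm/L\to1/I_j$ in probability. So the integrand in (A.11), divided by $L$, is w.h.p. at least (3) evaluated at $(x^N,y^N)$, with the thresholds $1/I_j$ perturbed by $o_p(1)$.

On vectors $u$ with distinct coordinates, this expression is nonnegative and jointly lower semicontinuous in $u$, the levels and the perturbations. Passing to weakly convergent subsequences gives $\liminf P_N(\xi L)\ge\kappa_2(\xi)$.

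**Step 2: $c=\xi L$, upper bound.** Take a nearly optimal plan and replace each level $x$ by $\varepsilon\vee(\delta\lceil x/\delta\rceil\wedge K)$. This has three effects:

- The count $\#\{j:y_j>x_j\}$ does not increase.
- The count $D$ does not increase unless some $1/I_j>K$.
- The overshoot rises by at most $C\delta$, because $\varepsilon<1/I_j$.

Only finitely many levels remain. Backward induction therefore gives a nonrandomized plan on these levels that is at least as good. Its cost is bounded, so by changing it on a set of small probability we can make each decision locally constant almost everywhere. Thus $\xi\kappa_2(\xi)$ is approached by plans of this kind.

Run $B_2$ with such a plan. Consider almost any $\mu$ with all $1/I_j<K$. On $\Omega$, the decisions at $\hat u$ eventually equal those at $u$.

By Lemma 2, completion leaves each inferior arm with at least $\tau_j^+$ observations. It switches only into the arms counted by $D$, and it exceeds $\tau_j^-$ by only $o(L)$ on the arms it samples. Afterwards $A$ needs new observations from the best arm only.

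Hence the integrand in (A.10), divided by $L$, is at most $\tilde f_\xi+o_p(1)$ at such $\mu$. Its second term is at most $CK$, and $S$ is uniformly integrable. The remaining values of $\mu$ contribute at most $C\xi P(\max_{j\neq i} 1/I_j\ge K)$ beyond the cost of the plan. Letting $K\to\infty$ and $\delta\to0$ gives $\limsup P_N(\xi L)\le\kappa_2(\xi)$.

**Step 3: $c=\xi\sqrt L$, lower bound.** By (A.11), every weak limit of $(u,x^N,y^N)$ now has zero overshoot. By (A.13),

$$T_j(\sigma)\le(1+o_p(1))L/I(\mu_j,\bar\mu)\qquad(j\ne\ell).\tag{A.14}$$

So w.h.p. each inferior $j\ne\ell$ has $T_j(\sigma)<\tau_j^-$. If $\ell$ is best, it follows from (A.12) that $S\ge2k-1$ w.h.p.

For the other case, define for each arm $i$

$$N_i=\lceil(1+\delta_N)L/I(\bar Y_{i,n_1},\bar\mu)\rceil,$$

with $N_i=n_1$ if $\bar Y_{i,n_1}\notin J$. Let $\delta_N\to0$ so slowly that, by (A.14), w.h.p. $T_i(\sigma)\le N_i$ for all $i\ne\ell$. Let $t_i$ be the time of pull number $N_i+1$ of arm $i$, and put

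$$\hat x_i=\bar Y_{i,N_i},\qquad W=\sqrt L(\mu_i-\hat x_i).$$

Let $\mathcal G_i$ be generated by $H$, the randomization, the means and rewards of the other arms, and the first $N_i$ rewards of arm $i$. It determines all choices made through time $t_i$.

Given $\mathcal G_i$, the density of $\mu_i$ is proportional to $p(m)e^{-N_iI(\hat x_i,m)}$. Expand $I$ to second order, and use $I(x,m)\ge a(x-m)^2$ for domination. The conditional law of $W$ is then within $o_p(1)$, in total variation, of

$$\mathcal N\big(0,\,v(\hat x_i)I(\hat x_i,\bar\mu)\big).\tag{A.15}$$

Suppose that $i$ is best and $i\ne\ell$. Then $\sigma<t_i\le H'$ w.h.p. For $j\ne i$, put

$$\zeta_j=\{T_j(t_i)-q_j(\hat x_i)\}/\sqrt L$$

if $j=\ell$ or if $j$ is pulled between $\sigma$ and $t_i$. Put $\zeta_j=-\infty$ otherwise.

In the first case, Lemma 2 gives

$$\{T_j(t_i)-\tau_j^\pm\}/\sqrt L=\zeta_j+d_jW+o_p(1).$$

In the second case, $T_j(t_i)<\tau_j^-$ w.h.p., by (A.14).

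Through time $t_i$ there are at least $k+\#\{j\ne i,\ell:\zeta_j>-\infty\}$ switches. By (A.12), each arm still short of $\tau_j^-$ forces another switch. If there is any such arm, a return to $i$ is also forced. So for some $\delta_N'\to0$, the integrand in (A.11), divided by $\sqrt L$, is w.h.p. at least

$$
\xi\big\{k+\#\{j\ne i,\ell:\zeta_j>-\infty\}+D'+\mathbf 1_{\{D'>0\}}\big\}+\sum_{j\ne i}\Delta_j(\zeta_j+d_jW-\delta_N')^+,\tag{A.16}
$$

where $D'=\#\{j\neq i:\zeta_j+d_jW+\delta_N'<0\}$.

Index $\zeta$ by order of first trial, and pass to a subsequence along which $(u,\zeta,W)$ converges weakly, with $\zeta\in[-\infty,\infty]^{k-1}$. Up to vanishing probability, the event under consideration is

$$\{\hat x_i>\max_{l\ne i}\mu_l,\ \sigma<t_i\le H,\ \ell\ne i\}\in\mathcal G_i.$$

On this event, $(u,\zeta)$ becomes $\mathcal G_i$-measurable when $\mu_i$ is replaced by $\hat x_i=\mu_i+o_p(1)$. By (A.15), the limit therefore has $W=\nu Z$, with $Z$ standard normal and independent of $(u,\zeta)$.

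Expression (A.16) is nonnegative and lower semicontinuous. In the limit, its average over $Z$ is $f_\xi(u,z)$ with $z_j=\zeta_j/(d_j\nu)$. This average is infinite if some $z_j=+\infty$. Summing over $i$ and adding the case in which $\ell$ is best, we get $\liminf P_N(\xi\sqrt L)\ge\kappa_1(\xi)$.

**Step 4: $c=\xi\sqrt L$, upper bound.** The choice $z\equiv-\infty$ costs $2k\xi$ when $i\ne k$. The infimum over $z$ may be restricted to vectors with rational or $-\infty$ entries. By dominated convergence, finitely many candidates suffice to approach $E\inf_zf_\xi$.

Set $z\equiv-\infty$ outside a large compact set $\mathcal K\subset J^k$ of vectors with distinct coordinates. Then alter the minimizer on a subset of $\mathcal K$ of small probability. This gives a finite-valued $z(u)$, locally constant almost everywhere, with $Ef_\xi(u,z(u))\le\xi\kappa_1(\xi)+\delta$. Run $B_1$ with $K$ so large that its caps are inactive near $\mathcal K$.

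On $G\cap\Omega$, uniformly in $\mu$, an inferior arm satisfies throughout its first visit, for $n\geq n_1$,

$$\Gamma_{j,n}(\hat m)\le(1-L^{-1/4})L+O(L^{5/8})<L-L^{1/3}.$$

So the counts taken in the first pass do not exceed $\tau_j^-$, and add nothing to the sum in (A.10). The event $(G\cap\Omega)^c\cup\{H\le(k+1)M\}$ contributes $O(L\cdot L^{-5})$ to the expectation of that sum.

For $u$ near $\mathcal K$, Anscombe's theorem shows that $W=\sqrt L(\mu^*-\hat x)$ converges in law to $\nu Z$. Doob's inequality bounds $EW^2$. By Lemma 2, an arm with $z_j>-\infty$ is brought to

$$\tau_j+\sqrt L\{d_j(W+z_j\nu)+o(1)\}$$

observations. The sum in (A.10), divided by $\sqrt L$, is therefore uniformly integrable.

After these visits, $A$ moves to the best arm, revisits exactly the arms short of $\tau_j$, and returns if there were any. If the best arm was tried last, the total is $2k-1$ switches. Otherwise the limiting cost is (A.16) with $\zeta_j=d_j\nu z_j$, $W=\nu Z$ and $\delta'_N=0$. Hence $\limsup P_N(\xi\sqrt L)\le\kappa_1(\xi)+\delta/\xi$.

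**Step 5: the end values.** Both $\kappa_1$ and $\kappa_2$ are nonincreasing by their definitions. They are continuous because $\xi\kappa_1(\xi)$ and $\xi\kappa_2(\xi)$ are concave.

For $i\ne k$, the braces in (2) are at least $2k-2$, and they tend to this value as all $z_j\to\infty$. As $\xi\to0$, near-minimizers have all $z_j\to-\infty$, so $\xi^{-1}\inf_zf_\xi\to2k$. Since $P(i=k)=1/k$, dominated convergence gives $\kappa_1(\infty)$ and $\kappa_1(0+)$.

The braces in (3) are at least $k-1+\mathbf 1_{\{i\ne k\}}$. Taking all levels equal to a large constant then shows that $\kappa_2(\infty)=k-1/k$.

Taking all levels zero gives $\kappa_2\le2k-2+1/k$. As $\xi\to0$, weak limits of nearly optimal plans have zero overshoot. By (A.13), $D$ then counts every inferior $j<k$, so the braces are at least $2k-2+\mathbf 1_{\{i=k\}}$. Lower semicontinuity gives $\kappa_2(0+)$.

**Step 6: all costs.** Let $c=o(N)$. By (A.9), a nearly optimal rule has $R=o(N)$.

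The event $\{T_l'=0\}$, together with $H$ and $m_l=\max_{j\ne l}\mu_j$, is independent of $\mu_l$. Also

$$R\ge E[H'(\mu_l-m_l)^+;T_l'=0].$$

Since $H'/N$ is bounded away from zero in probability, $P(T_l'=0)\to0$. Similarly, the best arm is pulled in $(H',H]$ w.h.p., since otherwise the regret is at least $(H-H')\min_{\Delta_j>0}\Delta_j$. Thus $S\ge k-1+\mathbf 1_{\{\ell\text{ inferior}\}}$ w.h.p., and

$$P_N(c)\ge k-1/k-o(1).\tag{A.17}$$

Now pass to any subsequence along which $c_N/\sqrt L$ and $c_N/L$ converge in $[0,\infty]$. Monotonicity of $P_N$ sandwiches $P_N(c_N)$ between the limits of Steps 1–4, with (A.9) and (A.17) serving at the two extremes. Step 5 shows that the bounds agree, which proves (5).

Finally, a rule within $o(c)$ of $V_N(c)$ satisfies $V_N(c')\le V_N(c)+(c'-c)\bar S+o(c)$ for every $c'$. Taking $c'=2c$ and $c'=c/2$ gives the assertion about $\bar S$ on each plateau. ∎

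### A.4. Proof of Theorem 2

We first show that every efficient rule satisfies, for inferior $j$,

$$T_j'/L\to1/I_j\quad\text{and}\quad T_j/L\to1/I_j\quad\text{in }L^1(P_\mu).\tag{A.18}$$

The argument is that of Lai and Robbins (1985). Put $n=\lfloor(1-\delta)L/I_j\rfloor$. Raise $\mu_j$ to a value $m\in(\mu^*,\bar\mu)$ with $I(\mu_j,m)<(1+\delta)I_j$.

Under the new parameter, (A.2) gives $P(T_j'\le n)=O(L/N)$. This event involves only the first $n$ rewards of arm $j$. Under $\mu$, their log-likelihood ratio is w.h.p. below $(1-\delta^2/2)L$. Hence $P_\mu(T_j'\le n)\to0$. These lower bounds, together with the upper bound on $\sum_j\Delta_jE_\mu T_j$, imply (A.18).

*Part (i).* Fix $\mu$ and an inferior arm $j$. We consider the four possible outcomes of $A$.

- On $G^c$, $T_j^A\le b_j^0\vee(1+\eta)T_j^\phi$. Here $b_j^0=n_1$ on $\Omega$ and $b_j^0\le M$ always, and (A.18) applies to $\phi$.
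- Alarms contribute a negligible amount to $E_\mu T_j^A$.
- If $A$ settles on a best arm, then $T_j^A\le\tau_j^+$. This is $(1+o(1))L/I_j$ on $\Omega$, and at most $L^{12}$ always.
- Suppose $A$ settles on an inferior arm. A best arm $l$ must then have $\bar Y_{l,n}<\hat m$ and $\Gamma_{l,n}(\hat m)\ge L-L^{1/3}$ for some $n\in[n_1,L^{12}]$.

In the last case, on $Q$, $\hat m$ is below $\mu_l$ by a fixed amount. The inequality $I(x,u)\ge I(x,m)+I(m,u)$ for $x\le m\le u$ then gives $\Gamma_{l,n}(\mu_l)\ge(1+a)L$, with $a>0$ depending on $\mu$. By Chernoff's bound this case has probability $O(L^{12}N^{-1-a})$, so it contributes $o(1)$.

Thus $E_\mu(T_j^A-L/I_j)^+=o(L)$. The advance count of $B$ is $(1+o(1))L/I_j$ on $\Omega$, and at most $L^2+1$ always. By (4), $B$ is efficient.

Suppose now that the best arm is unique. On $\Omega$, Lemma 2 shows that completion supplies all that $A$ requires of the inferior arms. If also $H>(k+1)M$, then $B$ makes $2k-1$ switches when the best arm is tried last, and $2k-2$ otherwise. The exceptional event contributes at most $O(L^4)$ times a negligible probability. Hence $s_N(\mu)\to2k-2+1/k$.

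*Part (ii).* Let $j$ be inferior and $l\ne j$. The law of the number of pulls of $j$ before the first pull of $l$, up to time $H$, does not depend on $\mu_l$. Raise $\mu_l$ to some $m\in(\mu^*,\bar\mu)$. By (A.18), this number is at most $(1+o_p(1))L/I(\mu_j,m)$, and the same bound therefore holds under $\mu$.

Since $I(\mu_j,m)>I_j$, every inferior $j\ne\ell$ has $T_j(\sigma)<T_j'$ w.h.p. By (A.18), w.h.p. $\sigma\le H'$ and the best arm is pulled after $H'$. Consequently $S\ge2k-2+\mathbf 1_{\{\ell\text{ best}\}}$ w.h.p.

Under a uniformly random permutation of $\mu$, each newly tried arm is equally likely to carry any of the remaining coordinates. So $\ell$ is best with probability $1/k$, which gives the bound. ∎
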